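\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amssymb,amsmath}
\usepackage{colonequals}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{conj}[theorem]{Conjecture}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\subset}{\subseteq}
\renewcommand{\supset}{\supseteq}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sk}{\mathcal{S}_{k}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Bor}{\mathrm{Bor}}
\newcommand{\embolden}[1]{\textbf{#1}}

\begin{document}

\title[Ranked Choice Voting with Many Candidates]{Optimal Noise Stability of Ranked Choice Voting as the Number of Candidates Grows}
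\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heilman conjectured that Borda count is the most noise stable balanced ranked choice voting method with small influences that never elects a Condorcet loser. We find the optimal noise stability when the number $k$ of candidates tends to infinity and the bound $\tau$ on the influences depends on $k$. Ballots are independent and uniform, and each is resampled with a fixed probability $1-\rho\in(0,1)$. For each integer $d\geq1$, if $2(k!)^{-d}\leq\tau\ll(k!)^{-(d-1)}$, then the optimum tends to $\rho^{d}/(2-\rho^{d})$, whereas the large electorate stability of Borda count tends to zero. For $d\geq2$, the same limit is optimal among anonymous and neutral methods with $n$ voters, provided that $(k!)^{1-1/(d-1)}\ll n\ll(k!)^{1-1/d}$.

We also locate the scale at which Borda count becomes optimal up to a factor $k^{o(1)}$. It is $\tau=(k!)^{-b\log k}$ in the first setting and $n=(k!)^{1-1/(b\log k)}$ in the second, where $b=(1-\rho)/((1+\rho)\log(1/\rho))$.
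\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

How well can an election withstand random errors in its ballots? Suppose that $n$ voters cast independent, uniformly random ballots. Each ballot is then kept with probability $\rho$, and otherwise replaced by a new random ballot. The \emph{noise stability} of a voting method is the probability that the winner does not change. Throughout this paper, $0<\rho<1$ is fixed.

With two candidates, majority is asymptotically the stablest method that is balanced (both candidates are equally likely to win) and gives every voter a small influence \cite{MOO10}. With $k\geq3$ candidates and ballots naming one candidate, the same was conjectured of plurality \cite{KKMO07,IM12}. Heilman proposed a version for ballots that rank all the candidates. It imposes the Condorcet Loser Criterion (CLC), which forbids electing a candidate who loses every head-to-head majority vote.

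\begin{conj}[\embolden{Borda Count is Stablest}, {\cite[Conjecture 4.3]{Hei22}}]\label{bis}
Let $s_{k}$ be the limit as $n\to\infty$ of the noise stability of Borda count with $k$ candidates. For every $k$ and $\epsilon>0$ there is $\tau>0$ such that every balanced ranked choice voting method that satisfies CLC and has influences at most $\tau$ has noise stability at most $s_{k}+\epsilon$.
\end{conj}

Heilman showed that plurality has the same limit $s_{k}$, so that the conjecture for plurality implies Conjecture \ref{bis}. Lu \cite{Lu26} recently disproved the conjecture for plurality when $k$ is large. But he also showed that the limiting relative gain over $s_{k}$ is below $3\cdot10^{-41}$, and that for large $k$ there is no gain among neutral methods, which treat the candidates symmetrically. So, if $\tau\to0$ first and $k\to\infty$ afterwards, Borda count is very nearly optimal.

These statements do not say how small $\tau$ must be, or how large the electorate. Here ranked ballots differ from ordinary ones, since there are $k!$ of them rather than $k$. We show that a voting method can use this to be far stabler than Borda count, and we determine how much stabler.

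Consider the following two quantities. (Formal definitions appear in Section \ref{secdef}.)
\begin{itemize}
\item $M(k,\tau)$ is the supremum of the noise stabilities of balanced methods satisfying CLC, with $k$ candidates, any number of voters, and all influences at most $\tau$.
\item $N(k,n)$ is the supremum of the noise stabilities of anonymous and neutral methods satisfying CLC, with $k$ candidates and $n$ voters.
\end{itemize}
A method is anonymous if it treats the voters symmetrically. We write $a_{k}\ll b_{k}$ when $a_{k}/b_{k}\to0$ as $k\to\infty$.

\begin{theorem}[\embolden{Optimal Stability, Small Influences}]\label{thminf}
Fix an integer $d\geq1$. If $2(k!)^{-d}\leq\tau_{k}\ll(k!)^{-(d-1)}$, then
$$\lim_{k\to\infty}M(k,\tau_{k})=\frac{\rho^{d}}{2-\rho^{d}}.$$
\end{theorem}

The optimum therefore descends a staircase, one step for each factor of $k!$ in the influences. By contrast, $s_{k}=k^{-\frac{1-\rho}{1+\rho}+o(1)}$ tends to zero. For fixed $\epsilon$ strictly between two steps, this determines the best $\tau$ in Conjecture \ref{bis} up to a constant factor.

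\begin{cor}[\embolden{The Influence Threshold}]\label{cortau}
Fix an integer $d\geq1$ and $\epsilon$ with $\frac{\rho^{d+1}}{2-\rho^{d+1}}<\epsilon<\frac{\rho^{d}}{2-\rho^{d}}$. Let $\tau^{*}_{k}$ be the supremum of all $\tau>0$ with $M(k,\tau)\leq s_{k}+\epsilon$, or zero if there are none. There is $c=c(\rho,\epsilon)>0$ such that, for all large $k$,
$$c\,(k!)^{-d}\leq\tau_{k}^{*}\leq2\,(k!)^{-d}.$$
\end{cor}

The method attaining the limit in Theorem \ref{thminf} gives different roles to different voters and rankings. Forbidding this removes only the top step of the staircase.

\begin{theorem}[\embolden{Optimal Stability, Anonymous and Neutral Methods}]\label{thmsym}
Fix an integer $d\geq2$. If $(k!)^{1-1/(d-1)}\ll n_{k}\ll(k!)^{1-1/d}$, then
$$\lim_{k\to\infty}N(k,n_{k})=\frac{\rho^{d}}{2-\rho^{d}}.$$
\end{theorem}

For example, the limit is $\rho^{2}/(2-\rho^{2})$ throughout the range $1\ll n\ll\sqrt{k!}$. The table below evaluates these limits.

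$$
\begin{array}{l|ccccc}
1-\rho & .01 & .02 & .03 & .05 & .1\\
\hline
\text{Optimum},\ d=1 & .020 & .039 & .058 & .095 & .182\\
\text{Optimum},\ d=2 & .039 & .076 & .112 & .178 & .319\\
\text{Optimum},\ d=3 & .058 & .111 & .161 & .250 & .426\\
\hline
\text{Borda count},\ n\geq k^{8} & 1 & 1 & 1 & 1 & 1
\end{array}
$$
\begin{center}
Limit as $k\to\infty$ of the Probability that the Winner Changes
\end{center}
\medskip

The staircase comes down to the level of Borda count after a number of steps proportional to $\log k$. Our last main result finds the constant.

\begin{theorem}[\embolden{When Borda Count Catches Up}]\label{thmcross}
Fix $b>0$. Let $\tau_{k}=(k!)^{-b\log k}$ and $n_{k}=\lfloor(k!)^{1-1/(b\log k)}\rfloor$. As $k\to\infty$, both $M(k,\tau_{k})$ and $N(k,n_{k})$ are equal to
$$k^{-\min\left(b\log(1/\rho),\ \frac{1-\rho}{1+\rho}\right)+o(1)}.$$
So, at these scales, Borda count is optimal up to a factor $k^{o(1)}$ if and only if
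$$b\geq\frac{1-\rho}{(1+\rho)\log(1/\rho)}.$$
\end{theorem}

Note that $n_{k}=k!\,e^{-(1+o(1))k/b}$. The electorate must be almost as large as the set of all rankings before Borda count reaches the optimal exponent.

The number $\rho^{d}/(2-\rho^{d})$ has a simple source. Make an ordered list of rare patterns, each involving $d$ ballots, and let the first pattern that occurs name the winner. A fraction $\rho^{d}$ of the patterns that occur survive the noise, and the rest are replaced by new ones. The winner is preserved if the first pattern occurring in either election is a survivor. This has probability $\rho^{d}/(\rho^{d}+2(1-\rho^{d}))$.

Most of the work lies in showing that nothing does better. We first prove that a victory is unlikely to survive unless it comes with a small set of ballots that already gives the winner a substantial chance. These sets can overlap in complicated ways. To untangle them, we give each voter a pool of several independent ballots and take minimal intersections of the sets that occur in the pool. With high probability, these intersections use disjoint sets of at least $d$ voters each. A majorization argument then gives the sharp constant.

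Our upper bounds do not use CLC. Theorem \ref{thminf} also holds with the Condorcet Winner Criterion added, and so does Theorem \ref{thmsym} when $n_{k}\geq k^{2}$; see Section \ref{secvar}. The theorems are asymptotic in $k$, and they do not decide Conjecture \ref{bis} for any fixed $k$. Nor do we evaluate the limits in the windows between consecutive steps.

\subsection{Related Work}

The closest results are those of Heilman \cite{Hei22} and Lu \cite{Lu26} described above; see also \cite{HT21} for three candidates. They pass to Gaussian space by the invariance principle \cite{MOO10,IM12}, whose error term depends on the number of possible ballots. Our results concern the range in which this passage gives the wrong answer.

Our voting methods combine the tribes of Ben-Or and Linial \cite{BL89} with Broder's MinHash \cite{Bro97}. Bavarian, Ghazi, Haramaty, Kamath, Rivest and Sudan \cite{BGH20} proved that MinHash, with agreement probability $\theta/(2-\theta)$, is optimal for two players who must each name an element of their own $\theta$-biased random set. The coupling and the final inequality in Lemma \ref{select} are adapted from their work. A voting method is under no obligation to name a ballot, and our task is to show that a stable one behaves as if it were.

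The use of small ``boosting'' sets goes back to Friedgut and Bourgain \cite{Fri99}. Section \ref{secboost} is a variant of the global hypercontractivity of Keevash, Lifshitz, Long and Minzer \cite{KLLM24}, proved by tensorization as in Keller, Lifshitz and Marcus \cite{KLM23}. We include the proof since Theorem \ref{thmcross} requires a constant arbitrarily close to the Gaussian one.

\section{Ranked Choice Voting}\label{secdef}

Write $[n]\colonequals\{1,\ldots,n\}$, and let $\Delta_{k}$ be the set of probability vectors in $\R^{k}$. Logarithms are natural. Let $\Omega$ be a set of $Q$ possible ballots, with the uniform measure. A \textbf{voting method} is a function $f\colon\Omega^{n}\to\Delta_{k}$, where $f_{j}(x)$ is the probability that candidate $j$ wins at the profile $x$. It is \textbf{balanced} if $\E f_{j}=1/k$ for all $j\in[k]$.

\begin{definition}[\embolden{Noise Stability and Influence}]
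Let $X\in\Omega^{n}$ be uniform. Obtain $Y$ by keeping each $X_{i}$ with probability $\rho$ and resampling it otherwise, independently for each $i$. We call $(X,Y)$ a \textbf{$\rho$-correlated pair}. For a scalar or vector valued function $f$ on $\Omega^{n}$, define
$$S_{\rho}f\colonequals\E\langle f(X),f(Y)\rangle,\qquad \Inf_{i}(f)\colonequals\tfrac12\,\E|f(X)-f(X^{(i)})|^{2},$$
where $X^{(i)}$ is $X$ with its $i^{th}$ coordinate resampled, and $|\cdot|$ is the Euclidean norm.
\end{definition}

For a voting method, $\Inf_{i}(f)\leq\P(f(X)\neq f(X^{(i)}))$. Also $\Inf_{i}(f)=\sum_{j}\Inf_{i}(f_{j})$. In \cite{Hei22} the bound $\tau$ is imposed on each $\Inf_{i}(f_{j})$ separately, which changes $\tau$ by a factor of at most $k$.

We use the Efron--Stein decomposition $f=\sum_{S\subset[n]}f^{=S}$ \cite[Chapter 8]{OD14}. The function $f^{=S}$ depends only on $x_{S}$ and has mean zero in each coordinate of $S$. We have
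$$S_{\rho}f=\sum_{S}\rho^{|S|}\,\E|f^{=S}|^{2},\qquad\Inf_{i}(f)=\sum_{S\ni i}\E|f^{=S}|^{2},\qquad\E[f\mid X_{T}]=\sum_{S\subset T}f^{=S}.$$
In particular, $S_{\rho}f$ is nondecreasing in $\rho$, and $f\mapsto\sqrt{S_{\rho}f}$ is a seminorm.

In ranked choice voting, $\Omega=\Sk$ is the set of permutations of $[k]$, so $Q=k!$. The ballot $\pi$ prefers $j$ to $\ell$ if $\pi(j)>\pi(\ell)$. A \textbf{relabeling} $\gamma\in\Sk$ of the candidates acts on ballots by $\gamma\cdot\pi\colonequals\pi\circ\gamma^{-1}$. For any two ballots, exactly one relabeling takes the first to the second.

\begin{definition}[\embolden{Voting Axioms}]
The \textbf{margin} of $j$ over $\ell$ is the number of voters preferring $j$ to $\ell$ minus the number preferring $\ell$ to $j$. A \textbf{Condorcet loser} has a negative margin over every other candidate. A method $f\colon\Sk^{n}\to\Delta_{k}$
\begin{itemize}
\item satisfies \textbf{CLC} if $f_{j}(x)=0$ whenever $j$ is a Condorcet loser at $x$;
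\item is \textbf{anonymous} if it is invariant under permutations of the voters;
\item is \textbf{neutral} if $f_{\gamma(j)}(\gamma\cdot x_{1},\ldots,\gamma\cdot x_{n})=f_{j}(x)$ for all $\gamma,j,x$.
\end{itemize}
\end{definition}

Neutral methods are balanced. The \textbf{Borda count} $\Bor_{k,n}$ elects a candidate $j$ with the largest score $\sum_{i}x_{i}(j)$, uniformly at random if there are several. It is anonymous and neutral. It satisfies CLC, since the score of $j$ exceeds the average score by half the sum of the margins of $j$.

\begin{remark}\label{rkpivot}
Changing one ballot can alter the Borda outcome, or the sign of a margin, only if two scores differ by at most $2k$ or some margin lies in $[-2,2]$. For fixed $k$ this has probability tending to zero as $n\to\infty$, by the Central Limit Theorem. In particular, $M(k,\tau)\geq s_{k}$ for every $\tau>0$.
\end{remark}

Let $W,Z$ be jointly Gaussian standard vectors in $\R^{k}$ with $\E W_{i}Z_{j}=\rho1_{\{i=j\}}$. By \cite[Section 5]{Hei22}, $s_{k}$ is the probability that $W$ and $Z$ have their largest entries in the same position. It is known \cite{KPW04,KKMO07} that this probability satisfies
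\begin{equation}\label{skasym}
s_{k}=k^{-\frac{1-\rho}{1+\rho}+o(1)}\qquad(k\to\infty).
\end{equation}

\begin{lemma}\label{borda}
If $n_{k}\geq k^{8}$, then $S_{\rho}\Bor_{k,n_{k}}=k^{-\frac{1-\rho}{1+\rho}+o(1)}$.
\end{lemma}
\begin{proof}
Bentkus \cite{Ben03} proved the following. For $n$ i.i.d.\ copies of a vector $\xi\in\R^{D}$ with mean zero and identity covariance, the probability that their normalized sum lies in a convex set differs from its Gaussian measure by $O(D^{1/4}\E|\xi|^{3}/\sqrt{n})$, with an absolute constant.

The centered ballot $(\pi(j)-\frac{k+1}{2})_{j\in[k]}$ has constant length, and its covariance is a multiple of the identity on the hyperplane of vectors with sum zero. So the pair of centered ballots of one voter in $X$ and $Y$, normalized to have identity covariance in dimension $D=2(k-1)$, has squared length at most $D/(1-\rho)$. The product $(\Bor_{k,n})_{j}(X)\,(\Bor_{k,n})_{j}(Y)$ lies between the indicators of ``$j$ has the unique top score in both profiles'' and ``$j$ has a top score in both profiles.'' These are convex conditions with the same Gaussian measure. Summing over $j$ gives $|S_{\rho}\Bor_{k,n}-s_{k}|=O_{\rho}(k^{3}/\sqrt{n})=O_{\rho}(1/k)$. Now use \eqref{skasym}.
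\end{proof}

\begin{lemma}\label{loser}
Fix $m\geq2$, and let $k\geq m$. Suppose $\ell=o(\sqrt{n})$ ballots are prescribed and the other $n-\ell$ are independent and uniform. As $n\to\infty$, a given candidate is a Condorcet loser with probability at most $1/m+o(1)$, uniformly in $k$ and in the prescribed ballots.
\end{lemma}
\begin{proof}
Choose a set of $m$ candidates containing the given candidate $j$. If $j$ is a Condorcet loser, then its $m-1$ margins within this set, counted on the random ballots, are at most $\ell$. The law of these margins does not depend on $k$. By the Central Limit Theorem, this event has probability tending to the probability that all the limiting Gaussian margins of $j$ within the set are negative. The corresponding events for the $m$ candidates are disjoint and equally likely.
\end{proof}

\section{Two Stable Voting Methods}\label{seccon}

From now on we write
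$$\psi(\theta)\colonequals\frac{\theta}{2-\theta},\qquad0\leq\theta\leq1.$$
This function is increasing and convex, and $\psi(\theta)\geq\theta/2$. In this section $Q=k!$.

\begin{definition}[\embolden{Ordered Tribes}]
Let $\gamma$ be the relabeling $j\mapsto j+1\pmod{k}$. Fix a ballot $\pi_{1}$ with candidate $1$ on top, and let $\pi_{j}\colonequals\gamma^{j-1}\cdot\pi_{1}$. Reserve $Lkd$ of the $n$ voters, and divide them into $L$ rounds. Each round consists of $k$ tribes of $d$ voters, one tribe for each candidate. A tribe of candidate $j$ \textbf{fires} if all of its members cast $\pi_{j}$.

Consider the first round in which some tribe fires. If exactly one tribe fires in that round, its candidate is the \textbf{nominee}. Elect the nominee, if there is one and it is not a Condorcet loser. In all other cases use $\Bor_{k,n}$.
\end{definition}

\begin{prop}\label{tribes}
For all $k\geq4$ and $d\geq1$,
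$$M(k,2Q^{-d})\geq(1-2/k)^{2}\,\psi(\rho^{d}).$$
\end{prop}
\begin{proof}
Let $f$ be the ordered tribes method. It satisfies CLC by definition. Relabel the candidates by $\gamma$, and in each round move the ballots of the tribe of $j$ to the tribe of $\gamma(j)$. This bijection of profiles shifts the outcome by $\gamma$, so $f$ is balanced.

Resampling one member of a tribe changes whether it fires with probability $2Q^{-d}(1-1/Q)$. By Remark \ref{rkpivot}, all influences are therefore at most $2Q^{-d}$ when $n$ is large.

Let $(X,Y)$ be a $\rho$-correlated pair, and let $\theta\colonequals(\rho+(1-\rho)/Q)^{d}\geq\rho^{d}$. A tribe fires in both profiles with probability $\theta Q^{-d}$. Call it active if it fires in at least one, which has probability $(2-\theta)Q^{-d}$. List the tribes round by round. Some tribe is active with probability tending to $1$ as $L\to\infty$. Given the position of the first active tribe, that tribe fires in both profiles with probability $\psi(\theta)$. Independently, no later tribe in its round is active with probability at least $1-2kQ^{-d}\geq1-2/k$. When both events occur, $X$ and $Y$ have the same nominee.

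Now condition on the reserved ballots in $X$ and $Y$. By Lemma \ref{loser} with $m=k$, the common nominee is a Condorcet loser in $X$ or in $Y$ with probability at most $2/k+o(1)$ as $n\to\infty$. Let $n\to\infty$ and then $L\to\infty$.
\end{proof}

A neutral method cannot single out a ranking such as $\pi_{1}$. It can, however, single out the way in which several rankings are related to each other.

\begin{definition}[\embolden{Earliest Shape}]
For a set $D$ of $d$ voters, regard $x_{D}$ as a multiset of ballots. Its \textbf{shape} is its orbit under relabelings. It is \textbf{rigid} if no relabeling other than the identity fixes it. Assign a \textbf{nominee} $\nu(z)\in[k]$ to each rigid multiset $z$, so that $\nu(\gamma\cdot z)=\gamma(\nu(z))$. To do so, choose the nominee freely for one multiset of each shape.

Fix a linear order $\prec$ on the shapes. Given $x$, find the earliest shape of any $x_{D}$. Suppose exactly one set $D$ has this shape, $x_{D}$ is rigid, and $\nu(x_{D})$ is not a Condorcet loser. Then $f^{\prec}$ elects $\nu(x_{D})$. In all other cases $f^{\prec}$ uses $\Bor_{k,n}$.
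\end{definition}

For each order $\prec$, the method $f^{\prec}$ is anonymous and neutral, and it satisfies CLC.

\begin{prop}\label{shapes}
Suppose $d=d_{k}\geq2$ and $n=n_{k}$ satisfy $d=O(\log k)$, $d^{2}\ll n$ and $(dn)^{d}\ll Q^{d-1}$. Then
$$N(k,n)\geq(1-o(1))\,\psi(\rho^{d}).$$
\end{prop}
\begin{proof}
Let $R$ be the set of voters whose ballots are not resampled in passing from $X$ to $Y$. Call a $d$-element set $D\subset R$ good if
\begin{itemize}
\item[(i)] $X_{D}$ is rigid;
\item[(ii)] for no $D'\neq D$ does $X_{D'}$ or $Y_{D'}$ have the shape of $X_{D}$;
\item[(iii)] $\nu(X_{D})$ is a Condorcet loser in neither $X$ nor $Y$.
\end{itemize}
Call the other $d$-element subsets of $R$ bad. Let $U\colonequals\binom{|R|}{d}/\binom{n}{d}$, so that $\E U=\rho^{d}$.

At most $(2-U)\binom{n}{d}$ different shapes occur in $X$ and $Y$ together, and distinct good sets have distinct shapes. If the earliest shape occurring in either profile belongs to a good set, then both profiles elect its nominee. Averaging over a uniformly random order $\prec$ and using Jensen's inequality,
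$$N(k,n)\geq\E\frac{\#\{\text{good sets}\}}{(2-U)\binom{n}{d}}\geq\E\psi(U)-\frac{\E\,\#\{\text{bad sets}\}}{\binom{n}{d}}\geq\psi(\rho^{d})-\rho^{d}\,\P(D\text{ is bad}\mid D\subset R),$$
where $D$ is any fixed set of $d$ voters. Since $\rho^{d}\leq2\psi(\rho^{d})$, it remains to show that the last probability tends to zero. Given $D\subset R$, each of $X$ and $Y$ is uniform, and they agree on $D$. So it suffices to check (i)--(iii) for the single uniform profile $X$.

For (i), fix $a\in D$. Suppose $\gamma$ is not the identity and fixes $X_{D}$. Then $\gamma\cdot X_{a}=X_{a'}$ for some other $a'\in D$. Also $\gamma$ has order at most $d$, since its powers take $X_{a}$ to distinct ballots of $X_{D}$. For each $a'$, the relabeling taking $X_{a}$ to $X_{a'}$ is uniform, so its cycle through candidate $1$ has length at most $d$ with probability at most $d/k$. Hence (i) fails with probability at most $d^{2}/k\to0$.

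For (ii), condition on the ballots in $D$, and let $|D'\setminus D|=\ell\geq1$. Suppose $X_{D'}=\gamma\cdot X_{D}$. If $\ell=d$, there are at most $Q$ choices of $\gamma$ and $n^{d}$ choices of $D'$. If $\ell<d$, there are at most $(dn)^{\ell}$ choices of $D'$. For each of them there are at most $d$ choices of $\gamma$, since $\gamma$ takes some ballot of $X_{D}$ to the ballot of a fixed voter in $D\cap D'$. Given $\gamma$, all the ballots in $D'\setminus D$ belong to $\gamma\cdot X_{D}$ with probability at most $(d/Q)^{\ell}$. So the shape of $X_{D}$ is repeated in $X$ with probability at most
$$Q\Big(\frac{dn}{Q}\Big)^{d}+d\sum_{\ell=1}^{d-1}\Big(\frac{d^{2}n}{Q}\Big)^{\ell}.$$
The first term tends to zero by assumption. It follows that eventually $dn/Q\leq Q^{-1/d}\leq e^{-ck}$ for a constant $c>0$. So the second term tends to zero as well.

For (iii), condition on the ballots in $D$, which determine the nominee. Then apply Lemma \ref{loser} with $m$ arbitrarily large.
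\end{proof}

\section{Small Sets and Boosters}\label{secboost}

We now turn to upper bounds. In this section $\Omega$ is any finite set, and no constant depends on $\Omega$ or on $n$.

\begin{lemma}[\embolden{Moment Inequality}]\label{moment}
Let $p>2$ and $c>p-1$. There is $C_{0}=C_{0}(p,c)\geq1$ such that, for every Euclidean space $H$ and every $h\colon\Omega^{n}\to H$,
$$\E|h|^{p}\leq\sum_{T\subset[n]}C_{0}^{|T|}\,\E\big[v_{T}(h)^{p/2}\big],\qquad v_{T}(h)\colonequals\sum_{S\supset T}c^{|S|}\,\E\big[|h^{=S}|^{2}\mid X_{T}\big].$$
\end{lemma}
\begin{proof}
Choose $\kappa>0$ with $(p-1)(1+\kappa)^{p-2}\leq c$. For $C_{0}$ large enough and all $y,z\in H$,
$$|y+z|^{p}\leq|y|^{p}+p|y|^{p-2}\langle y,z\rangle+\tfrac{pc}{2}|y|^{p-2}|z|^{2}+C_{0}|z|^{p}.$$
When $|z|\leq\kappa|y|$ this follows from Taylor's theorem, since the Hessian of $|\cdot|^{p}$ at $w$ has norm at most $p(p-1)|w|^{p-2}$. When $|z|>\kappa|y|$, the last term exceeds $|y+z|^{p}+p|y|^{p-1}|z|$. Now let $z$ be random with mean zero. By convexity of $t\mapsto t^{p/2}$,
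\begin{equation}\label{onestep}
\E|y+z|^{p}\leq\big(|y|^{2}+c\,\E|z|^{2}\big)^{p/2}+C_{0}\,\E|z|^{p}.
\end{equation}

We induct on $n$, for all $H$ at once. The case $n=0$ is an equality. Write $x=(x',x_{n})$ and $h(x)=y(x')+z(x',x_{n})$, where $y$ is the average of $h$ over $x_{n}$. Define
$$G(x')\colonequals\big(y(x'),\sqrt{c}\,z(x',\cdot)\big)\in H\oplus L^{2}(\Omega;H).$$
By \eqref{onestep}, $\E|h|^{p}\leq\E|G|^{p}+C_{0}\E|z|^{p}$. For $S\subset[n-1]$ we have
$$|G^{=S}|^{2}=|h^{=S}|^{2}+c\,\E_{X_{n}}|h^{=S\cup\{n\}}|^{2},\qquad z(\cdot,x_{n})^{=S}=h^{=S\cup\{n\}}(\cdot,x_{n}).$$
So, for $T\subset[n-1]$, we have $v_{T}(G)=v_{T}(h)$ and $v_{T}(z(\cdot,X_{n}))=c^{-1}v_{T\cup\{n\}}(h)$. Apply the inductive hypothesis to $G$ and to each $z(\cdot,x_{n})$, and use $c>1$.
\end{proof}

For an integer $r\geq1$, a function $u\colon\Omega^{n}\to\R$ and $T\subset[n]$, define the following function of $X_{T}$:
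$$\Lambda_{T}(u)\colonequals\sum_{S\supset T,\ |S|\leq r}\E\big[(u^{=S})^{2}\mid X_{T}\big].$$

\begin{lemma}[\embolden{Stability of Small Sets}]\label{sse}
Let $2<p<1+1/\rho$. There is $C=C(\rho,p)$ with the following property. If $u\colon\Omega^{n}\to[0,1]$ has mean $\mu$, and $\Lambda_{T}(u)\leq\zeta$ pointwise for every nonempty $T$, then
$$S_{\rho}u\leq\mu\Big(2\mu^{1-2/p}+\big(C^{r}\zeta^{p/2-1}\big)^{1/(p-1)}+\rho^{r+1}\Big).$$
\end{lemma}
\begin{proof}
Let $h\colonequals\sum_{|S|\leq r}\rho^{|S|}u^{=S}$ and $w\colonequals\E[uh]$. Then $S_{\rho}u\leq w+\rho^{r+1}\mu$. Apply Lemma \ref{moment} with $c=1/\rho$. We have $v_{\emptyset}(h)=w$, and $v_{T}(h)\leq\zeta$ for nonempty $T$. Also $v_{T}(h)=0$ for $|T|>r$, and $\sum_{T}\E v_{T}(h)\leq2^{r}w$. Since $0\leq u\leq1$, H\"older's inequality gives
$$w^{p}\leq\mu^{p-1}\,\E|h|^{p}\leq\mu^{p-1}\big(w^{p/2}+(2C_{0})^{r}\zeta^{p/2-1}w\big).$$
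If the first summand is the larger one, then $w\leq2\mu^{2-2/p}$. Otherwise, $w^{p-1}\leq\mu^{p-1}C^{r}\zeta^{p/2-1}$ with $C\colonequals4C_{0}$.
\end{proof}

\begin{definition}[\embolden{Booster}]
Fix $r\geq1$, $\eta>0$ and a voting method $f$. A \textbf{booster} for candidate $j$ is a pair $(J,z)$ with $J\subset[n]$, $|J|\leq r$, $z\in\Omega^{J}$ and $|f_{j}^{=J}(z)|\geq\eta$. A profile $x$ \textbf{contains} this booster if $x_{i}=z_{i}$ for all $i\in J$.
\end{definition}

\begin{lemma}[\embolden{Stable Victories Have Boosters}]\label{boost}
For each $\epsilon>0$ there are $r,\eta,k_{0}$, depending only on $\rho$ and $\epsilon$, such that the following holds. Let $k\geq k_{0}$, let $f\colon\Omega^{n}\to\Delta_{k}$ be balanced, and define $g=(g_{1},\ldots,g_{k})$ by
$$g_{j}(x)\colonequals f_{j}(x)\cdot1_{\{x\text{ contains a booster for }j\}}.$$
Then $\sqrt{S_{\rho}f}\leq\sqrt{S_{\rho}g}+\epsilon$.
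\end{lemma}
\begin{proof}
Fix $j$ and let $u\colonequals f_{j}-g_{j}$. We claim that $\E[u\mid X_{T}]\leq2^{r}\eta$ whenever $|T|\leq r$. If the ballots in $T$ contain a booster for $j$, this conditional expectation is zero. If not, it is at most $\E[f_{j}\mid X_{T}]=\sum_{J\subset T}f_{j}^{=J}\leq2^{r}\eta$.

Let $\E_{R}$ denote the average over the coordinates in $R$. Then $\sum_{S\supset T}u^{=S}=\sum_{R\subset T}(-1)^{|R|}\E_{R}u$, and the terms on the left remain orthogonal after conditioning on $X_{T}$. By Cauchy--Schwarz and $0\leq u\leq1$, for $|T|\leq r$ we get
$$\Lambda_{T}(u)\leq2^{r}\sum_{R\subset T}\E\big[(\E_{R}u)^{2}\mid X_{T}\big]\leq2^{r}\sum_{R\subset T}\E[u\mid X_{T\setminus R}]\leq8^{r}\eta.$$
Fix any $p\in(2,1+1/\rho)$. Apply Lemma \ref{sse}, with $\mu\leq1/k$, and sum over $j$:
$$S_{\rho}(f-g)\leq2k^{-(1-2/p)}+\big(C^{r}(8^{r}\eta)^{p/2-1}\big)^{1/(p-1)}+\rho^{r+1}.$$
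Choose $r$, then $\eta$, then $k_{0}$, so that this is at most $\epsilon^{2}$. The triangle inequality for $\sqrt{S_{\rho}}$ completes the proof.
\end{proof}

\section{The Two Voting Methods are Asymptotically Stablest}\label{secupper}

We need two more lemmas. The first says that, if few small patterns are expected to occur, then their intersections can be covered by another family of patterns of which few are expected to occur.

\begin{lemma}[\embolden{Intersections}]\label{inter}
For each $r\geq1$ and $0<\delta\leq1$ there is $A=A(r,\delta)$ such that the following holds. Let $(V_{a})_{a\in I}$ be finitely many independent random variables. For each $S\subset I$ with $|S|\leq r$, let $E_{S}$ be an event determined by $V_{S}$, and say that $S$ \emph{occurs} if $E_{S}$ holds. Then there are events $E_{K}^{*}$ determined by $V_{K}$, for $|K|\leq r$, with these properties.
\begin{itemize}
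\item[(a)] For every $T\subset I$, $\sum_{K\supset T}\P(E^{*}_{K})\leq A\sum_{S\supset T}\P(E_{S})$.
\item[(b)] Outside an event of probability at most $\delta\sum_{S}\P(E_{S})$, the event $E_{K}^{*}$ holds for every $K$, empty or not, that is an intersection of one or more occurring sets.
\item[(c)] If the law of $V$ and the family $(E_{S})$ are invariant under a permutation of $I$, or under a bijection applied to the value of every $V_{a}$, then so is the family $(E_{K}^{*})$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $E_{S}^{0}\colonequals E_{S}$ and $A_{0}\colonequals1$. For $0\leq t<r$, define
$$\eta_{t}\colonequals\frac{\delta}{r2^{r}A_{t}},\qquad A_{t+1}\colonequals\frac{2^{r}A_{t}}{\eta_{t}},$$
$$w_{t}(K)\colonequals\sum_{S\supset K}\P(E_{S}^{t}\mid V_{K}),\qquad E_{K}^{t+1}\colonequals\{w_{t}(K)\geq\eta_{t}\}.$$
Put $E_{K}^{*}\colonequals E_{K}^{r}$ and $A\colonequals A_{r}$. Property (c) is clear from the construction. Since $\eta_{t}\leq1$, the term $S=K$ in $w_{t}(K)$ shows that $E_{K}^{t}\subset E_{K}^{t+1}$.

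Each $S$ has at most $2^{r}$ subsets, so
$$\sum_{K\supset T}\E w_{t}(K)\leq2^{r}\sum_{S\supset T}\P(E_{S}^{t}).$$
Markov's inequality and induction give $\sum_{K\supset T}\P(E_{K}^{t})\leq A_{t}\sum_{S\supset T}\P(E_{S})$ for all $t\leq r$. This proves (a).

If $S\cap S'=K$, then $E_{S}^{t}$ and $E_{S'}^{t}$ are conditionally independent given $V_{K}$. So the expected number of pairs $(S,S')$ for which $E_{S}^{t}$ and $E_{S'}^{t}$ hold but $E_{S\cap S'}^{t+1}$ fails is at most
$$\sum_{K}\E\big[w_{t}(K)^{2}\,1_{\{w_{t}(K)<\eta_{t}\}}\big]\leq\eta_{t}\,2^{r}A_{t}\sum_{S}\P(E_{S})=\frac{\delta}{r}\sum_{S}\P(E_{S}).$$
Discard the event that such a pair exists for some $t<r$. By induction, $E_{K}^{t}$ then holds whenever $K$ is an intersection of $t+1$ occurring sets, with repetitions allowed. Every intersection of sets of size at most $r$ is already an intersection of at most $r+1$ of them. This proves (b).
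\end{proof}

The second lemma supplies the constant.

\begin{lemma}[\embolden{Disjoint Patterns}]\label{select}
Let $m$ be an integer with $\rho\leq1-1/m$, and let $\tilde{\rho}\colonequals\rho+(1-\rho)/m$. Let $B_{1},\ldots,B_{L}\subset[n]$ be disjoint sets, each of size at least $d\geq1$, and let $a^{(\ell)}\in[m]^{B_{\ell}}$. Suppose $G\colon[m]^{n}\to[0,1]^{k}$ satisfies $\sum_{j}G_{j}\leq1$. Suppose also that, for each $j$ with $G_{j}\not\equiv0$, there is $\ell(j)\in[L]$ such that $G_{j}(\sigma)=0$ unless $\sigma$ agrees with $a^{(\ell(j))}$ on $B_{\ell(j)}$. Then
$$S_{\rho}G\leq\psi(\tilde{\rho}^{\,d}).$$
\end{lemma}
\begin{proof}
Since the $B_{\ell}$ are disjoint, we may rename the values in each coordinate so that every entry of every $a^{(\ell)}$ is $1$.

We first replace the noise by a more convenient one. Consider a single coordinate. Let $\alpha\in\{0,1\}$ have mean $1/(m\tilde{\rho})$, and let $\omega$ be independent and uniform in $\{2,\ldots,m\}$. Given $(\alpha,\omega)$, set $\sigma=1$ with probability $\tilde{\rho}\alpha$, and $\sigma=\omega$ otherwise. Then $\sigma$ is uniform in $[m]$. Let $\sigma'$ be a conditionally independent copy of $\sigma$, and define the self-adjoint operator $P\phi(a)\colonequals\E[\phi(\sigma')\mid\sigma=a]$ on $L^{2}([m])$.

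This operator fixes the constants and commutes with permutations of $\{2,\ldots,m\}$. So $1_{\{1\}}-1/m$ is an eigenfunction. Since $\P(\sigma'=1\mid\sigma=1)=\tilde{\rho}$, its eigenvalue is $(\tilde{\rho}-1/m)/(1-1/m)=\rho$. A function $\phi$ orthogonal to these two eigenfunctions has $\phi(1)=0$, so
$$\langle\phi,P\phi\rangle=\E(1-\tilde{\rho}\alpha)^{2}\cdot\E\phi(\omega)^{2}\geq\Big(1-\frac1m\Big)^{2}\frac{\|\phi\|_{2}^{2}}{1-1/m}\geq\rho\|\phi\|_{2}^{2}.$$
Thus $P$ has an orthonormal eigenbasis that contains the constant function, with all other eigenvalues at least $\rho$. The resampling noise is diagonal in the same basis, with eigenvalues $1,\rho,\ldots,\rho$. Now use independent copies of this construction in all $n$ coordinates. Comparing eigenvalues in the product basis,
\begin{equation}\label{parent}
S_{\rho}G\leq\sum_{j}\langle G_{j},P^{\otimes n}G_{j}\rangle=\E\sum_{j}\big(\E[G_{j}(\sigma)\mid\alpha,\omega]\big)^{2}.
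\end{equation}

Fix $(\alpha,\omega)$. Let $\theta\colonequals\tilde{\rho}^{\,d}$ and $q_{\ell}\colonequals\sum_{j\colon\ell(j)=\ell}\E[G_{j}(\sigma)\mid\alpha,\omega]$. The sum inside the last expectation in \eqref{parent} is at most $\sum_{\ell}q_{\ell}^{2}$. Renumber so that $q_{1}\geq q_{2}\geq\cdots$. The events $\{\sigma_{i}=1\text{ for all }i\in B_{\ell}\}$ are conditionally independent, and each has conditional probability at most $\theta$. Since $\sum_{j}G_{j}\leq1$,
$$q_{1}+\cdots+q_{t}\leq1-(1-\theta)^{t}=c_{1}+\cdots+c_{t},\qquad c_{\ell}\colonequals\theta(1-\theta)^{\ell-1},\qquad\forall\,t\leq L.$$
Both sequences are nonnegative and nonincreasing. Summing by parts twice,
$$\sum_{\ell}q_{\ell}^{2}\leq\sum_{\ell}q_{\ell}c_{\ell}\leq\sum_{\ell}c_{\ell}^{2}\leq\frac{\theta^{2}}{1-(1-\theta)^{2}}=\psi(\theta).$$
\end{proof}

\begin{prop}[\embolden{Upper Bound}]\label{upper}
Fix $d\geq1$. For each $k$, let $f\colon\Omega^{n}\to\Delta_{k}$ be balanced, where $f$, $n$ and $Q=|\Omega|$ may depend on $k$. Assume one of the following.
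\begin{itemize}
\item[(I)] $\max_{i}\Inf_{i}(f)\ll Q^{-(d-1)}$.
\item[(II)] $\Omega=\Sk$, $f$ is anonymous and neutral, $d\geq2$, and $Q^{1-1/(d-1)}\ll n$.
\end{itemize}
Then $\limsup_{k\to\infty}S_{\rho}f\leq\psi(\rho^{d})$.
\end{prop}
\begin{proof}
Fix $0<\epsilon<1$, and take $r$, $\eta\leq1$ and $g$ from Lemma \ref{boost}. Fix $m$ and $\tilde{\rho}$ as in Lemma \ref{select}. Let $B\colonequals m^{r}\eta^{-2}$ and $\delta\colonequals\epsilon/B$, and let $A=A(r,\delta)$ be given by Lemma \ref{inter}. None of these constants depends on $k$. Define
$$\iota_{i}\colonequals\sum_{J\ni i,\ |J|\leq r}\E|f^{=J}|^{2},\qquad\text{so that}\qquad\sum_{i=1}^{n}\iota_{i}\leq r.$$
In case (I), $\iota_{i}\leq\Inf_{i}(f)$. In case (II), $\iota_{i}\leq r/n$. In both cases $\max_{i}\iota_{i}\to0$.

\smallskip
\noindent\textbf{Step 1. A pool of ballots.}
Let $V=(V_{i,a})_{i\in[n],a\in[m]}$ be an array of independent uniform ballots. We call $\{i\}\times[m]$ the $i^{th}$ row. For $\sigma\in[m]^{n}$, let
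$$V_{\sigma}\colonequals(V_{1,\sigma_{1}},\ldots,V_{n,\sigma_{n}}),\qquad G^{V}(\sigma)\colonequals g(V_{\sigma}).$$
If $(\sigma,\sigma')$ is a $\rho$-correlated pair in $[m]^{n}$, independent of $V$, then $(V_{\sigma},V_{\sigma'})$ is a $\tilde{\rho}$-correlated pair in $\Omega^{n}$. Therefore
\begin{equation}\label{pool}
S_{\rho}g\leq S_{\tilde{\rho}}\,g=\E_{V}\,S_{\rho}G^{V}.
\end{equation}
We will show that $G^{V}$ usually satisfies the hypotheses of Lemma \ref{select}.

Suppose $S\subset[n]\times[m]$ has at most $r$ elements, and at most one in each row. Then $V_{S}$ assigns one ballot to each voter whose row meets $S$. Let $E_{j,S}$ be the event that this assignment is a booster for $j$. For all other $S$, let $E_{j,S}$ be empty. Put $E_{S}\colonequals\bigcup_{j}E_{j,S}$. A set $J$ of voters corresponds to $m^{|J|}$ sets $S$, and for each of them $\P(E_{j,S})\leq\eta^{-2}\E(f_{j}^{=J})^{2}$. Hence
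\begin{equation}\label{mass}
\sum_{S}\P(E_{j,S})\leq\frac{B}{k},\qquad\sum_{S}\P(E_{S})\leq B,\qquad\sum_{S\text{ meets row }i}\P(E_{S})\leq B\iota_{i}.
\end{equation}

Apply Lemma \ref{inter} to the family $(E_{S})$, and separately to each of the $k$ families $(E_{j,S})$. Call the resulting events $E_{K}^{*}$ and $E_{j,K}^{*}$. By \eqref{mass}, the $k+1$ exceptional events have total probability at most $2\delta B=2\epsilon$. We work outside them. Applying (a) with $T=\emptyset$, and then with each singleton in row $i$,
\begin{equation}\label{starmass}
\sum_{K}\P(E_{K}^{*})\leq AB,\qquad\sum_{K\text{ meets row }i}\P(E_{K}^{*})\leq AB\iota_{i}.
\end{equation}
Call $K$ a \emph{kernel} if it is a nonempty intersection of one or more sets $S$ for which $E_{S}$ holds. A kernel has at most one element in each row, and $E_{K}^{*}$ holds for every kernel $K$.

\smallskip
\noindent\textbf{Step 2. For large $k$, every kernel has at least $d$ elements.}
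Let $K$ have $t$ elements, in distinct rows, where $1\leq t\leq d-1$. It suffices to show that $E_{K}^{*}$ is empty. Suppose it is not.

In case (I), $\P(E_{K}^{*})\geq Q^{-t}\geq Q^{-(d-1)}$, since this event depends on $t$ ballots. For large $k$ this contradicts the second bound in \eqref{starmass}.

In case (II), anonymity makes the family $(E_{S})$ invariant under permutations of the rows. Neutrality makes it invariant under relabeling all ballots at once, which takes boosters for $j$ to boosters for $\gamma(j)$. By (c), the family $(E_{K}^{*})$ has both invariances. The $Q$ relabelings of a nonempty tuple of ballots are distinct, so $\P(E_{K}^{*})\geq Q^{1-t}$. Permuting the rows produces at least $\binom{n}{t}$ sets with the same probability. So \eqref{starmass} gives
$$AB\geq\binom{n}{t}Q^{1-t}\geq\Big(\frac{n}{t\,Q^{1-1/t}}\Big)^{t}\geq\Big(\frac{n}{d\,Q^{1-1/(d-1)}}\Big)^{t}.$$
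The right side tends to infinity, a contradiction.

\smallskip
\noindent\textbf{Step 3. Distinct minimal kernels use disjoint sets of voters.}
Consider the kernels that are minimal under inclusion. Two distinct ones are disjoint, since otherwise their intersection would be a smaller kernel. If $K$ and $K'$ are disjoint, then $E_{K}^{*}$ and $E_{K'}^{*}$ are independent. By \eqref{starmass}, the probability that $E_{K}^{*}$ and $E_{K'}^{*}$ both hold for some disjoint $K,K'$ meeting a common row is at most
$$\sum_{i=1}^{n}(AB\iota_{i})^{2}\leq(AB)^{2}\,r\max_{i}\iota_{i}=o(1).$$
We discard this event as well.

\smallskip
\noindent\textbf{Step 4. Each candidate is tied to one minimal kernel.}
Suppose $G_{j}^{V}\not\equiv0$. Then some $E_{j,S}$ holds. Let $C_{j}$ be the intersection of all $S$ for which $E_{j,S}$ holds, so that $E^{*}_{j,C_{j}}$ holds. The event $E_{j,\emptyset}^{*}$ depends on no ballots, and its probability is at most $AB/k$ by (a) and \eqref{mass}. It is therefore empty when $k>AB$. So $C_{j}$ is nonempty. It is then a kernel, and it contains a minimal kernel $K_{j}$.

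If $G_{j}^{V}(\sigma)>0$, then $V_{\sigma}$ contains a booster for $j$. That is, $E_{j,S}$ holds for some subset $S$ of $\{(i,\sigma_{i})\colon i\in[n]\}$. Since $K_{j}\subset C_{j}\subset S$, we conclude that $\sigma_{i}=a$ for all $(i,a)\in K_{j}$.

\smallskip
\noindent\textbf{Step 5. Conclusion.}
By Steps 2--4, outside an event of probability at most $2\epsilon+o(1)$, Lemma \ref{select} applies to $G^{V}$, with one pattern $(B_{\ell},a^{(\ell)})$ for each minimal kernel. On the exceptional event, $S_{\rho}G^{V}\leq1$. So \eqref{pool} and Lemma \ref{boost} give
$$\limsup_{k\to\infty}\sqrt{S_{\rho}f}\leq\sqrt{\psi(\tilde{\rho}^{\,d})+2\epsilon}+\epsilon.$$
Let $m\to\infty$, so that $\tilde{\rho}\to\rho$, and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thminf} and \ref{thmsym}]
The upper bounds are cases (I) and (II) of Proposition \ref{upper}. Since $M(k,\tau)$ is nondecreasing in $\tau$, Proposition \ref{tribes} gives the lower bound in Theorem \ref{thminf}. In Theorem \ref{thmsym}, $d$ is fixed, $n_{k}\to\infty$ and $n_{k}^{d}\ll(k!)^{d-1}$. So Proposition \ref{shapes} gives the lower bound.
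\end{proof}

\begin{proof}[Proof of Corollary \ref{cortau}]
Let $Q=k!$. Since $s_{k}\to0$, Theorem \ref{thminf} gives $M(k,2Q^{-d})>s_{k}+\epsilon$ for large $k$. Hence $\tau_{k}^{*}\leq2Q^{-d}$. Suppose $Q^{d}\tau_{k}^{*}\to0$ along a subsequence. Let $\tau_{k}\colonequals\tau_{k}^{*}+2Q^{-d-1}$ on this subsequence, and $\tau_{k}\colonequals2Q^{-d-1}$ elsewhere. Theorem \ref{thminf}, with $d+1$ in place of $d$, gives $M(k,\tau_{k})<\epsilon$ for large $k$. On the subsequence, this contradicts $\tau_{k}>\tau_{k}^{*}$.
\end{proof}

\begin{remark}
Case (I) of Proposition \ref{upper} also covers ballots that name one candidate, where $Q=k$. For $\epsilon$ as in Corollary \ref{cortau} and large $k$, influences of size $o(k^{-d})$ then suffice for the bound $s_{k}+\epsilon$. Ranked ballots require influences of size $O((k!)^{-d})$. So the passage from plurality to Borda count in \cite{Hei22} preserves the limiting stability, but must lose a factorial amount in $\tau$.
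\end{remark}

\section{When Borda Count Catches Up}

\begin{proof}[Proof of Theorem \ref{thmcross}]
Let $Q=k!$ and $\beta\colonequals b\log k$. Then $\tau_{k}=Q^{-\beta}$, $n\colonequals n_{k}=\lfloor Q^{1-1/\beta}\rfloor$ and $\rho^{\beta}=k^{-b\log(1/\rho)}$.

We begin with the lower bounds. By Remark \ref{rkpivot}, \eqref{skasym} and Lemma \ref{borda}, Borda count shows that both quantities are at least $k^{-\frac{1-\rho}{1+\rho}+o(1)}$. Next, let $d\colonequals\lceil\beta\rceil+1$. Then $2Q^{-d}\leq\tau_{k}$, $d^{2}\ll n$, and
$$\frac{(dn)^{d}}{Q^{d-1}}\leq d^{d}Q^{1-d/\beta}\leq d^{d}Q^{-1/\beta}=e^{-(1+o(1))k/b}\to0.$$
By Propositions \ref{tribes} and \ref{shapes}, both quantities are at least $(1-o(1))\psi(\rho^{d})=k^{-b\log(1/\rho)+o(1)}$.

For the upper bounds, fix $0<\epsilon<1$ and $2<p<1+1/\rho$, and let $r\colonequals\lfloor(1-\epsilon)\beta\rfloor$. We bound $\Lambda_{T}(f_{j})$ for a set $T$ of size $t$, where $1\leq t\leq r$.

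Suppose first that $f$ is balanced, with influences at most $\tau_{k}$. Since $\Lambda_{T}(f_{j})$ is a nonnegative function of $t$ ballots,
$$\Lambda_{T}(f_{j})\leq Q^{t}\,\E\Lambda_{T}(f_{j})\leq Q^{r}\tau_{k}\leq Q^{-\epsilon\beta}.$$

Suppose instead that $f$ is anonymous and neutral, with $n$ voters. The numbers $\E\Lambda_{T}(f_{j})$ are equal for all $T$ of size $t$, and their sum is at most $2^{r}\E f_{j}^{2}\leq2^{r}/k$. Also, $\Lambda_{T}(f_{j})$ is invariant under the relabelings that fix $j$, so it takes each of its values at $(k-1)!$ or more points of $\Sk^{T}$. Using $Q^{1-1/\beta}/2\leq n\leq Q$,
$$\Lambda_{T}(f_{j})\leq\frac{Q^{t}}{(k-1)!}\cdot\frac{2^{r}}{k\binom{n}{t}}\leq\frac{(2r)^{r}}{Q}\Big(\frac{Q}{n}\Big)^{r}\leq(4r)^{r}Q^{-\epsilon}.$$

Since $r=O(\log k)$, both $(4r)^{r}$ and $C^{r}$ are $Q^{o(1)}$. So in either case Lemma \ref{sse} applies with $\zeta=Q^{-\epsilon+o(1)}$, and its middle term is smaller than any power of $1/k$. Summing over $j$,
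$$S_{\rho}f\leq2k^{-(1-2/p)}+o(1/k)+k^{-(1-\epsilon)b\log(1/\rho)},$$
uniformly in $f$. Finally, let $\epsilon\to0$ and $p\to1+1/\rho$, so that $1-2/p\to\frac{1-\rho}{1+\rho}$. The last assertion of the theorem follows by comparison with \eqref{skasym} and Lemma \ref{borda}.
\end{proof}

\section{Other Constraints on the Voting Method}\label{secvar}

\subsection{Electing Condorcet Winners}

A \textbf{Condorcet winner} has a positive margin over every other candidate. The \textbf{Condorcet Winner Criterion (CWC)} requires $f_{j}(x)=1$ whenever $j$ is a Condorcet winner at $x$. Heilman \cite[Section 6]{Hei22} also asked for the stablest method under this constraint. In our setting it does not change the limits, because Condorcet winners are rare when there are many candidates. This fact is classical \cite{May71}, and we prove the uniform version that we need.

\begin{cor}
Require both CWC and CLC in the definitions of $M$ and $N$. Then Theorem \ref{thminf} still holds. So does Theorem \ref{thmsym}, under the additional assumption $n_{k}\geq k^{2}$.
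\end{cor}
\begin{proof}
The upper bounds are unchanged. Modify both methods of Section \ref{seccon} so that they elect the Condorcet winner whenever there is one. This preserves CLC and the symmetries of each method. By Remark \ref{rkpivot}, it also preserves the influence bound for ordered tribes when $n$ is large. It lowers the noise stability by at most twice the probability that a Condorcet winner exists. We show that this probability tends to zero as $k\to\infty$, uniformly over $n\geq k^{2}$.

Generate the ballots by sorting independent uniform utilities in $[0,1]$. Condition on the utilities $U_{1},\ldots,U_{n}$ of candidate $1$, and put
$$D\colonequals\sum_{i=1}^{n}(U_{i}-1/2),\qquad v\colonequals\sum_{i=1}^{n}U_{i}(1-U_{i}).$$
The other candidates now beat candidate $1$ independently, each with the same probability $q$. The number of voters preferring a given rival is a sum of independent Bernoulli variables, with total mean $n/2-D$ and variance $v$. The Berry--Esseen theorem gives $q\geq\Phi(-D/\sqrt{v})-1/\sqrt{v}$, where $\Phi$ is the standard normal distribution function.

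Since $\E e^{t(U_{i}-1/2)}\leq e^{t^{2}/24}$, we have $\P(D>\sqrt{(n\log k)/5})\leq k^{-6/5}$. Since $\E v=n/6$, Hoeffding's inequality gives $\P(v<n/7)\leq e^{-n/60}$. Outside these two events, for large $k$,
$$q\geq\Phi\big(-\sqrt{(7/5)\log k}\big)-\sqrt{7}/k\geq k^{-3/4}.$$
So a Condorcet winner exists with probability at most
$$k\big(k^{-6/5}+e^{-k^{2}/60}+(1-k^{-3/4})^{k-1}\big),$$
which tends to zero.
\end{proof}

\subsection{Monotonicity}

The methods of Section \ref{seccon} are extremal examples rather than practical proposals. Raising the winner on one ballot can destroy the pattern that elected it. Call a method \textbf{monotone} if raising a candidate on one ballot never lowers that candidate's probability of winning. Borda count is monotone, and we do not know whether this axiom removes the factorial thresholds.

\begin{prob}[\embolden{Stablest Monotone Methods}]
Is there $C=C(\rho)$ such that every monotone, anonymous and neutral ranked choice voting method with $n\geq k^{C}$ voters has noise stability at most $k^{-\frac{1-\rho}{1+\rho}+o(1)}$ as $k\to\infty$?
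\end{prob}

\end{document}
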